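\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\app}{\epsilon_{\mathrm{app}}}
\DeclareMathOperator{\sign}{sign}

\title{\huge Distribution-Free Benign Overfitting in\\ Deep Convolutional Neural Networks}
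\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks can fit noisy labels exactly and still predict almost optimally. Existing proofs of this ``benign overfitting'' rely on special high-dimensional data, or on an activation or initialization designed to produce spikes. In this paper, we show that neither is needed when the features are learned. We study a deep ReLU convolutional neural network (CNN) that ends in a normalization and a linear layer, and we take the interpolant of least Euclidean norm over all parameters. Suppose that there are $n$ samples, that the convolutional layers have somewhat fewer than $n$ parameters, and that the linear layer has $D$ weights. If $D\gg n\log n$, the interpolant is Bayes consistent, both in classification and in bounded regression. This holds in every fixed input dimension, for every conditional law of the labels, and for every input law satisfying a mild condition that rules out huge or nearly coincident samples. If $D=O(n)$, then in noisy regression every interpolant of polynomial norm has constant excess risk. The transition between benign and harmful overfitting is therefore located up to one logarithmic factor, and its location does not depend on the data distribution.
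\end{abstract}

\section{Introduction}

Over-parameterized neural networks are routinely trained until they fit every training label, including the wrong ones, and they often generalize nevertheless. The phenomenon is called \emph{benign overfitting} when the test risk of the interpolating model approaches the Bayes risk \citep{bllt}.

\citet{cao} established benign overfitting for a two-layer CNN outside the kernel regime, together with a phase transition to harmful overfitting. They asked what happens for other data models and for deep CNNs. The many positive results that followed concern specific distributions, usually a few signal vectors plus noise whose dimension exceeds the sample size $n$ \citep{frei,kou,kys,kgmmn}. The noise makes the samples nearly orthogonal, so each label can be memorized in its own direction without affecting test points. In low dimension this mechanism is absent, and minimum-norm interpolation is known to be inconsistent for standard kernels and for univariate shallow networks \citep{rz,haas,joshi}. These results suggest that benign overfitting is a property of unusual data.

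However, a deep network chooses its own representation. The relevant geometry is that of the learned features, which need not resemble the geometry of the inputs. This freedom is hard to analyze. The minimum-norm problem is nonconvex, its solution has no formula, and the learned features satisfy none of the distributional assumptions of the linear theory.

In this work, we analyze the minimum-norm interpolant of a deep ReLU CNN without identifying it. We show that \emph{label noise forces a certain minimal norm, and any interpolant that comes close to this norm is benign}. We then show that a deep CNN can come close to it on essentially any data. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove that the minimum-norm deep CNN is Bayes consistent in every fixed dimension, with no assumption on the target function or the label noise beyond bounded labels. The network is finite and all its layers are trained. The bound is non-asymptotic, and it covers approximate minimizers and minimizers of the cross-entropy loss with small weight decay. To our knowledge, this is the first distribution-free benign overfitting theorem for a minimum-norm network built from standard layers.
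\item We prove a converse in regression: overfitting is harmful if the last layer has $O(n)$ weights. Since any number of weights of larger order than $n\log n$ suffices for the positive result, the phase transition is sharp up to a factor $\log n$.
\item Our main tool is a \emph{norm rigidity} theorem for linear predictors on an arbitrary bounded feature map. It needs no Gaussianity, small-ball property or spectral condition, and it holds with exponentially high probability. This is what allows the feature map to be learned from the same data.
\end{itemize}

Our results concern global minimizers, and we do not prove that gradient descent finds one. They also require the convolutional layers to have $o(n)$ parameters, so the input dimension is smaller than $n$. The theorems of \citet{cao} concern gradient descent in dimension much larger than $n$, and are complementary to ours.

\paragraph{Notation.}
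We write $\|\cdot\|$ for the Euclidean norm, $\sigma(u)=\max\{u,0\}$, and $[u]=\max\{-1,\min\{1,u\}\}$. The letters $c,C,C_1,\dots$ denote positive absolute constants unless a dependence is stated. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

\section{Related Work}

A first line of work obtains benign overfitting from high-dimensional data. \citet{bllt} characterized it in linear regression through the covariance spectrum. \citet{koehler} showed, for Gaussian features, that it follows from a sharp uniform bound over interpolants of small norm. This is the closest precedent for our strategy. For two-layer networks, \citet{cao}, \citet{frei} and \citet{kou} studied signal-plus-noise models, and \citet{kys} studied maximum-margin networks with a constant target. All of these network results take the dimension at least of order $n^2$. \citet{kgmmn} reduced this to order $n$ for leaky ReLU networks.

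A second line of work concerns fixed dimension. \citet{rz} and \citet{haas} proved inconsistency of interpolation with the Laplace kernel and with ReLU neural tangent kernels, and \citet{sobolev} proved harmful overfitting in Sobolev spaces. \citet{kys} and \citet{joshi} showed that univariate shallow ReLU interpolants are not benign. Consistency can be recovered by building spikes into the method, through a singular kernel \citep{dgk,brt}, a special activation \citep{rbu,haas} or a localized initialization \citep{park}. \citet{ms} showed that both good and bad interpolating networks exist. We use the ordinary ReLU and the Euclidean norm, and prove that norm minimization selects a good one.

\section{Problem Setup}

We treat classification and regression together.

\begin{definition}\label{def:data}
Let $\cD$ be any distribution of pairs $(x,y)$, where $x=(x^{(1)},\dots,x^{(P)})\in(\RR^d)^P$ consists of $P$ patches and $y\in[-1,1]$. Define the regression function, the label noise and the noise level by
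\[
f^*(x)=\EE(y\mid x),\qquad \xi=y-f^*(x),\qquad V=\EE\,\xi^2 .
\]
The \emph{excess risk} of a function $f$ is $\cE(f)=\EE\big([f(x)]-f^*(x)\big)^2=\EE\big(y-[f(x)]\big)^2-V$.
\end{definition}

The training set $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d.\ from $\cD$. The patches may depend on each other arbitrarily. In particular, an input with fewer than $P$ patches, or a single vector, can be padded with zeros.

\medskip\noindent\textbf{Deep CNNs.}
The network has $L$ convolutional layers. The first $L-1$ have $m$ channels, zero padding, and filters that may span the input. The last has $k$ channels and acts on each position separately. With $h^0_p=x^{(p)}$, we set, for $p=1,\dots,P$,
\[
h^l_p=\sigma\Big(\sum_{q=1}^P W_{l,q-p}\,h^{l-1}_q+b_l\Big)\in\RR^m\quad(1\le l<L),\qquad
h^L_p=\sigma\big(W_Lh^{L-1}_p+b_L\big)\in\RR^k .
\]
The last feature map is flattened into $h\in\RR^D$, where $D=Pk$. It is then normalized and passed to a linear layer:
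\[
\phi_W(x)=\frac{h}{\sqrt{1+\|h\|^2}},\qquad f_{W,a}(x)=\la a,\phi_W(x)\ra .
\]
Here $a\in\RR^D$, and $W\in\RR^M$ collects all filters and biases, so that $M=\Theta\big(Pm(d+Lm)+km\big)$. Because of weight sharing, $M$ can be much smaller than $D$.

We say that $f$ \emph{interpolates} $S$ if $[f(x_i)]=y_i$ for all $i$. For $y_i\in\{\pm1\}$ this is the margin constraint $y_if(x_i)\ge1$, and for $|y_i|<1$ it is the equation $f(x_i)=y_i$. A \emph{minimum-norm interpolant} is any solution of
\begin{equation}\label{eq:minnorm}
N_S=\min\big\{\|W\|^2+\|a\|^2:\ f_{W,a}\text{ interpolates }S\big\}.
\end{equation}
The minimum is attained whenever the problem is feasible.

\section{Main Results}

Our guarantees apply to all networks that solve \eqref{eq:minnorm} approximately, in the following sense.

\begin{definition}\label{def:opt}
A network $(W,a)$ is \emph{$\delta$-optimal} if
\[
\max_i\big|[f_{W,a}(x_i)]-y_i\big|\le\delta,\qquad \|a\|^2\le N_S+\delta n,\qquad \|W\|\le n^2 .
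\]
\end{definition}

The distribution enters the bounds through two numbers. First, for an integer $\ell\ge\log_2n$ and an independent copy $x'$ of $x$, let
\[
\zeta=n\,\PP\big(\|x\|_\infty>2^\ell\big)+n^2\,\PP\big(\|x-x'\|_\infty<2^{-\ell}\big).
\]
Second, let $\cG$ be the set of functions $g:\RR^{Pd}\to[-1,1]$ computed by a fully connected ReLU network with at most $L-2$ hidden layers, width at most $m/2$, and parameters in $[-2,2]$. The approximation error is $\app=\inf_{g\in\cG}\cE(g)$.

\begin{condition}\label{cond}
For a sufficiently small absolute constant $c_0$, suppose that
\begin{enumerate}[leftmargin=*]
\item The depth and the number of channels satisfy $L\ge20\ell$ and $m\ge6\log_2n$.
\item The convolutional layers satisfy $\kappa:=\sqrt{ML\log n/n}\le c_0$.
\end{enumerate}
\end{condition}

The first requirement lets the network tell the training inputs apart. Some assumption of this kind is unavoidable, since equal inputs with different labels cannot be interpolated. The second places the over-parameterization in the linear layer. Neither involves the labels.

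\begin{theorem}\label{thm:benign}
Under Condition~\ref{cond}, suppose that
\[
\delta:=\app+\kappa+\Big(\frac{n\log n}{D}\Big)^{1/4}\le c_0 .
\]
Then with probability at least $1-\zeta-C/n$ the following hold.
\begin{enumerate}[leftmargin=*]
\item The CNN can interpolate the data, and $|N_S/n-V|\le C\delta$.
\item Every minimum-norm interpolant is $\delta$-optimal, and every $\delta$-optimal network satisfies
\[
\cE(f_{W,a})\le C\delta^{1/6}.
\]
\item If $y\in\{\pm1\}$, every $\delta$-optimal network has zero training error and satisfies
\[
\PP\big(y\ne\sign f_{W,a}(x)\big)\le\PP\big(y\ne\sign f^*(x)\big)+C\delta^{1/12}.
\]
\end{enumerate}
\end{theorem}

We have not optimized the exponents. The theorem shows that a single sequence of architectures is consistent for all the distributions in the next corollary.

\begin{corollary}\label{cor:universal}
Fix $d\ge1$ and a distribution on $\RR^d\times[-1,1]$ such that, for some $\alpha>0$,
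\[
\PP(\|x\|>t)+\PP(\|x-x'\|<1/t)=O(t^{-\alpha})\qquad\text{as }t\to\infty .
\]
Place $x$ in the first patch and pad with zeros. Take $m=L=20\lceil\log^2n\rceil$ and $P=k=\lceil n^{2/3}\rceil$. Then a minimum-norm interpolant exists with probability tending to one, and the largest excess risk of any such interpolant tends to zero in probability. For binary labels, the test error converges in probability to the Bayes error.
\end{corollary}

The assumption holds for every input law with a bounded density and a finite moment of some order. It also holds for bounded densities on compact submanifolds of positive dimension. The function $f^*$ only has to be measurable, and the noise may depend on $x$ in any way. A polylogarithmic number of positions is also enough: the same proof works with $P=\lceil\log^8n\rceil$ and $k=\lfloor n/\log^6n\rfloor$.

The usual training objective leads to the same conclusion.

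\begin{corollary}\label{cor:ce}
Let $y\in\{\pm1\}$ and $4\delta^{-1}\log n\le r\le n$. On the event of Theorem~\ref{thm:benign}, every global minimizer of
\[
\sum_{i=1}^n\log\big(1+e^{-y_if_{W,a}(x_i)}\big)+e^{-r}\big(\|W\|^2+\|a\|^2\big)
\]
has zero training error, and its test error exceeds the Bayes error by at most $C\delta^{1/12}$.
\end{corollary}

Our second theorem shows that the requirement on $D$ is nearly necessary.

\begin{theorem}\label{thm:harmful}
For all $v>0$ and $\Lambda,A\ge1$ there is $c=c(v,\Lambda,A)>0$ with the following property. Suppose that Condition~\ref{cond} holds with $\kappa\le c$, that $|y|\le1/2$ and $V\ge v$, and that $D\le\Lambda n$. Then with probability at least $1-\zeta-e^{-cn}$, every interpolating network with $\|W\|,\|a\|\le n^A$ satisfies $\cE(f_{W,a})\ge c$.
\end{theorem}

Consider any noisy regression problem with $|y|\le 1/2$ in which $\zeta,\kappa,\app\to0$. The two theorems give a phase transition in the size of the last layer:
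\begin{itemize}[leftmargin=*]
\item If $D/(n\log n)\to\infty$, the minimum-norm interpolant has vanishing excess risk. Overfitting is benign.
\item If $D/n$ stays bounded, no interpolant of polynomial norm has vanishing excess risk. Overfitting, when it is possible, is harmful.
\end{itemize}

\noindent\textbf{Comparison with kernel methods.}
Theorem~\ref{thm:benign} differs from the kernel theory in two ways. First, interpolation with a ReLU neural tangent kernel is inconsistent in fixed dimension \citep{haas}, in contrast with Corollary~\ref{cor:universal}. Second, the sample size needed here is polynomial in the size of a network representing $f^*$. Indeed, if $\app=0$, $d,m,L=O(n^{1/20})$ and $P=k=\lceil n^{2/3}\rceil$, then $\delta=n^{-\Omega(1)}$. This covers every parity on $\{\pm1\}^d$ with randomly flipped labels, for $d$ of order $n^{1/20}$. A fixed kernel predicts within an $n$-dimensional space that does not depend on the labels, and such a space cannot approximate all $2^d$ orthonormal parities. Learning noisy parities is believed to be computationally hard \citep{bkw}, so a polynomial-time version of Theorem~\ref{thm:benign} should not be expected in this generality.

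\section{Overview of Proof Technique}

This section states the two main ingredients and derives Theorem~\ref{thm:benign} from them. The remaining proofs are in the appendix.

\medskip\noindent\textbf{Main challenges.}
We know nothing about the optimal features except that $\|\phi_W(x)\|\le1$. A Rademacher bound then gives a generalization gap of order $\|a\|/\sqrt n$. This is a constant when the labels are noisy, and it has to be, because the training and test risks differ by at least $V$. We therefore need an argument that uses the exact leading constant of $\|a\|^2/n$.

\subsection{Rigidity at the Critical Norm}

If the feature vectors of the samples were orthonormal, memorizing the noise would cost squared norm $\sum_i\xi_i^2\approx nV$. The next proposition says that no fixed feature map in the unit ball does better, and that near equality forces benign overfitting.

\begin{proposition}\label{prop:rigid}
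Let $\phi$ be a fixed measurable map into the unit ball of a Euclidean space, write $f_a=\la a,\phi(\cdot)\ra$, and let $0<\delta\le1/64$. With probability at least $1-7e^{-\delta^2n/8}$, every $a$ with $\max_i|[f_a(x_i)]-y_i|\le\delta$ satisfies:
\begin{enumerate}[leftmargin=*]
\item $\|a\|^2\ge n(V-5\delta)$.
\item If $\|a\|^2\le n(V+\delta)$, then $\cE(f_a)\le C\delta^{1/6}$.
\end{enumerate}
\end{proposition}

To see why, reveal the samples one at a time. Each sample increases the minimal squared norm by at least the squared error of the current prediction. \citet{lr} used such increments to derive mistake bounds. On average the increment is at least $V$ plus the current excess risk. A total budget of $n(V+\delta)$ therefore forces most intermediate interpolants to be nearly optimal, including some late one. The vector $a$ differs from that late interpolant by a vector of norm $o(\sqrt n)$, and at this scale Rademacher bounds are effective.

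For margin constraints we must also control how far the outputs overshoot $\pm1$. We do this with an auxiliary online gradient sequence, whose potential function goes back to the perceptron; see \citet{clw} and \citet{kkks}.

\subsection{Attaining the Critical Norm}

We next exhibit one CNN whose squared norm is close to $nV$.

\begin{lemma}\label{lem:compare}
Under Condition~\ref{cond}, suppose that $\epsilon:=(n\log n/D)^{1/4}\le c_0$. Let $\|x_i\|_\infty\le2^\ell$ and $\|x_i-x_j\|_\infty\ge2^{-\ell}$ for all $i\ne j$. Then for all labels $y_i\in[-1,1]$ and all $g\in\cG$,
\[
N_S\le\sum_{i=1}^n\big(y_i-g(x_i)\big)^2+C\epsilon n+CM\log n .
\]
\end{lemma}

Half of the channels compute $g$. The other half hash the input to one of about $k$ values, with a different hash at each position. The hashes are almost pairwise independent in the sense of \citet{cw}, and they are computed by iterating the tent map, as in \citet{telgarsky}. The linear layer then fits the residuals $y_i-g(x_i)$ almost as cheaply as it would with orthonormal features. This is an instance of the familiar decomposition into a simple part and a spiky part \citep{bmr}. We use it only to bound $N_S$, and the minimizer need not resemble it.

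Finally, the exponential probability in Proposition~\ref{prop:rigid} pays for a union bound over the following net.

\begin{lemma}\label{lem:net}
Under Condition~\ref{cond}, for every $A\ge1$ there is a deterministic set $\cN\subset\RR^M$ with $\log|\cN|\le CA\kappa^2n$ and the following property. For every $\|W\|\le n^A$ there is $W'\in\cN$ such that $\|\phi_W(x)-\phi_{W'}(x)\|\le n^{-A-1}$ whenever $\|x\|_\infty\le2^\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:benign}]
We may assume $\zeta\le1$. Note that $\delta^2n\ge\kappa^2n\ge8\log n$. The inputs satisfy the hypotheses of Lemma~\ref{lem:compare} with probability at least $1-\zeta$. Fix $g\in\cG$ with $\cE(g)\le2\delta$. By Hoeffding's inequality, $\sum_i(y_i-g(x_i))^2\le n(V+3\delta)$ with probability at least $1-1/n$. Since $M\log n\le\delta^2n$, Lemma~\ref{lem:compare} gives
\[
N_S\le n(V+C_1\delta)\le2n .
\]
In particular, minimum-norm interpolants exist and are $\delta$-optimal.

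Take $\cN$ from Lemma~\ref{lem:net} with $A=2$. Put $\delta'=C_2\delta$, where $C_2\ge C_1+2$ is large enough that $|\cN|e^{-\delta'^2n/8}\le1/n$. For small $c_0$ we have $\delta'\le1/64$. Then with probability at least $1-7/n$, Proposition~\ref{prop:rigid} holds with parameter $\delta'$ for all the maps $\phi_{W'}$, $W'\in\cN$.

Let $(W,a)$ be $\delta$-optimal and let $W'$ be its net point. As $\|a\|\le n^2$, the functions $f_{W,a}$ and $f_{W',a}$ differ by at most $1/n$ on $\{\|x\|_\infty\le2^\ell\}$. Hence $|[f_{W',a}(x_i)]-y_i|\le\delta'$ for all $i$, while $\|a\|^2\le n(V+\delta')$. Proposition~\ref{prop:rigid} yields $\|a\|^2\ge n(V-5\delta')$. Applied to a minimum-norm interpolant, this completes the first part. The proposition also yields
\[
\cE(f_{W,a})\le\cE(f_{W',a})+4/n+4\zeta/n\le C\delta^{1/6},
\]
which is the second part.

For binary labels the training error is zero because $\delta<1$. The excess classification error of any $f$ equals
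\[
\EE\big(|f^*(x)|\,\ind\{\sign f(x)\ne\sign f^*(x)\}\big)\le\EE\big|[f(x)]-f^*(x)\big|\le\sqrt{\cE(f)},
\]
which proves the third part.
\end{proof}

\section{Conclusion and Future Work}

We have shown that minimum-norm interpolation with a deep CNN is benign on essentially arbitrary data, once the last layer is over-parameterized by more than a logarithmic factor. The reason is that the least possible cost of memorizing label noise can be attained only by nearly optimal predictors, and a deep network can attain it. The main open problem is to identify distributions on which gradient descent reaches this norm efficiently. It would also be interesting to remove the logarithmic gap between Theorems~\ref{thm:benign} and~\ref{thm:harmful}, and to treat convolutional layers that are large enough to memorize the labels themselves.

\appendix

\section{Additional Related Work}

The minimum-norm solution is a standard model of implicit bias. For homogeneous networks it is linked to gradient descent by \citet{ll} and \citet{cb}, and to weak regularization by \citet{wllm}, whose comparison argument we follow in Corollary~\ref{cor:ce}. Benign overfitting for general norms has recently been studied by \citet{kb} and \citet{bs}, under assumptions on the geometry of the norm or on the covariates.

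\citet{mallinar} observed that trained networks often overfit in an intermediate, ``tempered'' way. \citet{harel} proved tempered overfitting for smallest and for random interpolating deep networks with binary weights; see also \citet{mw}. Harel et al.\ also use pseudorandomness to construct an economical interpolant. Their notion of cost counts weights, whereas ours is a Euclidean norm, and the conclusions differ accordingly. For linear models, lower bounds in the spirit of Theorem~\ref{thm:harmful} are due to \citet{mvss} and \citet{holz}. Our version allows learned features and clipped predictions.

\section{Preliminary Lemmas}

Condition~\ref{cond} implies that $n$ exceeds a large absolute constant and that $Pd,k,m,L\le n$. We use these facts without comment.

\begin{lemma}\label{lem:mart}
Let $E$ be a fixed measurable set of inputs. For $0\le i<n$, let $g_i$ be a $[-1,1]$-valued function determined by the first $i$ samples, and put $\cE_E(g)=\EE\big(\ind_E(x)(g(x)-f^*(x))^2\big)$. Each of the following holds, simultaneously for all $t\le n$, with probability at least $1-e^{-\delta^2n/8}$:
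\begin{align}
\sum_{i\le t}\ind_E(x_i)\big(y_i-g_{i-1}(x_i)\big)^2&\ge t\,\EE\big(\ind_E(x)\xi^2\big)+\sum_{i\le t}\cE_E(g_{i-1})-\delta n,\label{eq:mart1}\\
\sum_{i\le t}\ind_E(x_i)\big(g_{i-1}(x_i)-f^*(x_i)\big)^2&\le\sum_{i\le t}\cE_E(g_{i-1})+\delta n.\label{eq:mart2}
\end{align}
\end{lemma}
\begin{proof}
The summands on the left lie in $[0,4]$. Since $\EE(\xi\mid x)=0$, their conditional means given the past are $\EE(\ind_E(x)\xi^2)+\cE_E(g_{i-1})$ and $\cE_E(g_{i-1})$ respectively. Apply the maximal form of the Azuma--Hoeffding inequality.
\end{proof}

\begin{lemma}\label{lem:rad}
Let $z_i=(x_i,y_i)$, $i\le N$, be i.i.d.\ copies of $z=(x,y)$, where $N\le n$. Let $\|\phi\|\le1$, and let $\psi(z,\cdot):\RR\to[0,2]$ be $1$-Lipschitz for each $z$. For any $R>0$, with probability at least $1-e^{-\delta^2n/2}$, all $\|w\|\le R$ satisfy
\[
N\,\EE\,\psi\big(z,\la w,\phi(x)\ra\big)\le\sum_{i\le N}\psi\big(z_i,\la w,\phi(x_i)\ra\big)+2R\sqrt n+\delta n .
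\]
\end{lemma}
\begin{proof}
Consider the supremum over $w$ of the left side minus the sum. By symmetrization and contraction, its mean is at most $2R\,\EE\|\sum_i\pm\phi(x_i)\|\le2R\sqrt N$, where the signs are independent and uniform. Changing one sample changes the supremum by at most $2$, so the claim follows from McDiarmid's inequality.
\end{proof}

We also use two published inequalities.

\begin{lemma}[\citealp{tropp}, Theorem 1.1 and Remark 5.3]\label{lem:chernoff}
Let $X_p$ be independent random $n\times n$ matrices with $0\preceq X_p\preceq QI$, and let $\mu=\lambda_{\min}(\sum_p\EE X_p)$. For $s\in[0,1]$,
\[
\PP\Big(\lambda_{\min}\Big(\sum_pX_p\Big)\le(1-s)\mu\Big)\le n\,e^{-s^2\mu/(2Q)} .
\]
\end{lemma}

\begin{lemma}[\citealp{blm}, Theorem 6.10]\label{lem:convex}
Let $F$ be a convex $1$-Lipschitz function of independent variables, each taking values in an interval of length one. Then $\PP(F>\EE F+s)\le e^{-s^2/2}$ for all $s>0$.
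\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
View each layer as a map between flattened feature maps. Its linear part has operator norm at most $\sum_j\|W_{l,j}\|\le\sqrt{2P}\,\|W\|$, and its bias has norm at most $\sqrt P\,\|W\|$. The same bounds apply to differences of parameters.

Let $\|W\|,\|W'\|\le n^A$ and $\|x\|_\infty\le2^\ell$, so that $\|x\|\le n^L$. Induction on the layers shows that all feature maps have norm at most $n^{CAL}$. A second induction shows that the last feature maps of $W$ and $W'$ differ by at most $n^{C_3AL}\|W-W'\|$. The map $h\mapsto h/\sqrt{1+\|h\|^2}$ is $1$-Lipschitz. It therefore suffices to take a net of radius $n^{-C_3AL-A-1}$ in the ball of radius $n^A$ in $\RR^M$. There is such a net with $\log|\cN|\le CAML\log n=CA\kappa^2n$.
\end{proof}

\section{Norm Rigidity}

In this section we prove Proposition~\ref{prop:rigid}. We may assume $\delta n\ge1$, since otherwise the probability bound is trivial. Put
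\[
\gamma=\delta^{1/6}\le\tfrac12,\qquad\tau=\gamma^2,\qquad\rho=\gamma^5,\qquad n_0=n-\lceil\rho n\rceil,\qquad I=\{x:|f^*(x)|\le1-\tau\}.
\]
Then $n-n_0\le2\rho n$ and $n_0\ge n/2$. For $0\le t\le n$, define
\[
\cK_t=\big\{w:\ |[f_w(x_i)]-y_i|\le\delta\text{ for all }i\le t\big\}.
\]
Each constraint confines $f_w(x_i)$ to a closed interval, so the sets $\cK_t$ are closed, convex and decreasing.

We will invoke \eqref{eq:mart1} three times, \eqref{eq:mart2} once, Lemma~\ref{lem:rad} twice and Hoeffding's inequality once. None of these seven events depends on the vector $a$, and each fails with probability at most $e^{-\delta^2n/8}$. We work on their intersection and fix $a\in\cK_n$.

\subsection{The path of minimum-norm interpolants}

Let $a_t$ be the point of least norm in $\cK_t$, with $a_t=0$ if $\cK_t$ is empty. It depends only on the first $t$ samples. By convexity,
\begin{equation}\label{eq:proj}
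\|w-a_t\|^2\le\|w\|^2-\|a_t\|^2\qquad\text{for all }w\in\cK_t .
\end{equation}
Since $a_i\in\cK_{i-1}$, $\|\phi(x_i)\|\le1$ and clipping is $1$-Lipschitz, we get
\[
\|a_i\|^2-\|a_{i-1}\|^2\ge\big([f_{a_i}(x_i)]-[f_{a_{i-1}}(x_i)]\big)^2\ge\big(y_i-[f_{a_{i-1}}(x_i)]\big)^2-4\delta .
\]
Summing and applying \eqref{eq:mart1}, with $E$ the whole space, gives
\begin{equation}\label{eq:path}
\|a_t\|^2\ge tV+\sum_{i=0}^{t-1}\cE(f_{a_i})-5\delta n\qquad\text{for all }t\le n .
\end{equation}
As $\|a\|\ge\|a_n\|$, the first part of the proposition follows.

From now on assume $\|a\|^2\le n(V+\delta)$. Then \eqref{eq:path} gives $\sum_{i<n}\cE(f_{a_i})\le6\delta n$. Hence there is $t_*\in\{n_0,\dots,n-1\}$ such that $\bar a=a_{t_*}$ satisfies
\begin{equation}\label{eq:late}
\cE(f_{\bar a})\le6\delta/\rho=6\gamma,\qquad\|a-\bar a\|^2\le(n-t_*)V+6\delta n\le8\rho n .
\end{equation}
The second bound uses \eqref{eq:proj}, \eqref{eq:path} and $V\le1$. Note also that $\|\bar a\|\le\|a\|$.

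\subsection{An auxiliary online sequence}

For a fixed set $E$, let $u_0=0$ and define
\[
e_i=y_i-[f_{u_{i-1}}(x_i)],\qquad\lambda_i=\ind_E(x_i)\,\sign(e_i)\,\sigma(|e_i|-\delta),\qquad u_i=u_{i-1}+\lambda_i\phi(x_i).
\]
Write $s_i(w)=\sigma(|f_w(x_i)|-1)$ for the overshoot of $w$ at $x_i$. We claim that for $w\in\cK_t$ and $i\le t$,
\begin{equation}\label{eq:step}
\lambda_i\big(f_w(x_i)-f_{u_{i-1}}(x_i)\big)\ge\lambda_i^2+|\lambda_i|\,s_i(w).
\end{equation}
By symmetry it suffices to treat $\lambda_i>0$. In this case $[f_w(x_i)]\ge y_i-\delta=[f_{u_{i-1}}(x_i)]+\lambda_i$. It follows that $[f_w(x_i)]>-1$, so $f_w(x_i)=[f_w(x_i)]+s_i(w)$. It also follows that $[f_{u_{i-1}}(x_i)]<1$, so $f_{u_{i-1}}(x_i)\le[f_{u_{i-1}}(x_i)]$. This proves \eqref{eq:step}.

Expanding the square and using \eqref{eq:step}, we obtain
\[
\|u_i-w\|^2\le\|u_{i-1}-w\|^2-\lambda_i^2-2|\lambda_i|s_i(w).
\]
Moreover $\lambda_i^2\ge\ind_E(x_i)e_i^2-4\delta$. Summing and applying \eqref{eq:mart1} yields, for all $t\le n$ and $w\in\cK_t$,
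\begin{equation}\label{eq:potential}
\|u_t-w\|^2+\sum_{i\le t}\cE_E([f_{u_{i-1}}])+2\sum_{i\le t}|\lambda_i|s_i(w)\le\|w\|^2-t\,\EE\big(\ind_E(x)\xi^2\big)+5\delta n .
\end{equation}

\subsection{The excess risk on \texorpdfstring{$I$}{I}}

Apply \eqref{eq:potential} with $E$ the whole space, $t=n_0$ and $w\in\{a,\bar a\}$. Its right side is at most $8\rho n$. By \eqref{eq:mart2},
\[
\sum_{i\le n_0}\big([f_{u_{i-1}}(x_i)]-f^*(x_i)\big)^2\le9\rho n .
\]
Call an index $i\le n_0$ \emph{bad} if $|[f_{u_{i-1}}(x_i)]-f^*(x_i)|>\tau/2$. There are at most $36\rho n/\tau^2=36\gamma n$ bad indices.

Suppose that $i$ is not bad, $x_i\in I$ and $s_i(w)>0$. Then $|y_i|\ge1-\delta$ and $|[f_{u_{i-1}}(x_i)]|\le1-\tau/2$, so $|\lambda_i|\ge\tau/2-2\delta\ge\tau/4$. By \eqref{eq:potential}, the sum of $s_i(w)$ over these indices is at most $16\rho n/\tau=16\gamma^3n$. Since $|f_{a-\bar a}(x_i)|\le2\delta+s_i(a)+s_i(\bar a)$ for $i\le n_0$, we conclude that
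\[
\sum_{i\le n_0}\ind_I(x_i)\min\{|f_{a-\bar a}(x_i)|,2\}\le C\gamma n .
\]
Apply Lemma~\ref{lem:rad} with $N=n_0$, $R=\sqrt{8\rho n}$ and $\psi(z,u)=\ind_I(x)\min\{|u|,2\}$. By \eqref{eq:late} it gives $\EE\big(\ind_I(x)\min\{|f_{a-\bar a}(x)|,2\}\big)\le C\gamma$. Finally, $([f_a]-[f_{\bar a}])^2\le2\min\{|f_{a-\bar a}|,2\}$, and therefore
\begin{equation}\label{eq:inside}
\cE_I([f_a])\le2\cE(f_{\bar a})+C\gamma\le C\gamma .
\end{equation}

\subsection{The excess risk outside \texorpdfstring{$I$}{I}}

We may assume that $q:=\PP(x\notin I)>0$. For $x\notin I$ we have $\EE(\xi^2\mid x)\le1-f^*(x)^2\le2\tau$, so $\EE(\ind_I(x)\xi^2)\ge V-2\tau$. Now apply \eqref{eq:potential} with $E=I$, $t=n$ and $w=a$. For the corresponding sequence $(u_i)$, it gives
\[
\|a-u_n\|^2\le(2\tau+6\delta)n\le8\tau n .
\]
Condition on the set of indices with $x_i\in I$ and on those samples. This determines $u_n$, and the remaining $N$ samples are i.i.d.\ from $\cD$ conditioned on $x\notin I$. Apply Lemma~\ref{lem:rad} to them, with $R=\sqrt{8\tau n}$ and $\psi(z,u)=|y-[f_{u_n}(x)+u]|$. Taking $w=a-u_n$, we obtain
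\[
N\,\EE\big(|y-[f_a(x)]|\ \big|\ x\notin I\big)\le\delta n+2n\sqrt{8\tau}+\delta n\le C\gamma n .
\]
By Hoeffding's inequality, $N\ge(q-\delta)n$. The conditional expectation is at most $2$, so $\EE\big(\ind\{x\notin I\}\,|y-[f_a(x)]|\big)\le C\gamma$. By Jensen's inequality,
\[
\big([f_a(x)]-f^*(x)\big)^2\le2\,\EE\big(|y-[f_a(x)]|\ \big|\ x\big).
\]
Hence $\cE_{I^c}([f_a])\le C\gamma$. Together with \eqref{eq:inside}, this proves Proposition~\ref{prop:rigid}.\qed

\section{The Comparison Network}

In this section we prove Lemma~\ref{lem:compare}. The sample is fixed, and all probabilities refer to auxiliary random choices. Since $P,k\le n$ and $\epsilon^4Pk=n\log n$, we have $P,k\ge\epsilon^{-4}$ and $\epsilon\ge n^{-1/4}$. Let $B=\lfloor\log_2(k-2)\rfloor$, so that $k/4\le2^B\le k-2$.

\subsection{Hashing the inputs}

Let $v$ be uniform on $[-1,1]^{Pd}$. For a fixed $\Delta\ne0$, conditioning on all coordinates of $v$ except one at which $|\Delta_j|$ is largest shows that $\PP(|\la v,\Delta\ra|<n^{-2}\|\Delta\|_\infty)\le n^{-2}$. By a union bound, we can fix $v$ with $|\la v,x_i-x_j\ra|\ge2^{-3\ell}$ for all $i\ne j$. The function
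\[
t(x)=\tfrac12+2^{-2\ell-1}\la v,x\ra
\]
maps $\{\|x\|_\infty\le2^\ell\}$ into $[0,1]$, and the values $t_i=t(x_i)$ differ pairwise by at least $2^{-6\ell}$.

Let $T(u)=\operatorname{dist}(u,2\mathbb Z)$. For $p\le P$ and $b\le B$, draw $\omega_{pb}$ and $\beta_{pb}$ independently and uniformly from $[0,1]$. Define
\[
U_{ipb}=2^{10\ell}(\omega_{pb}t_i+\beta_{pb}),\qquad H_p(i)=\big(\ind\{T(U_{ipb})>1/2\}\big)_{b\le B}\in\{0,1\}^B .
\]
Let $G_p$ be the $n\times n$ matrix with entries $\ind\{H_p(i)=H_p(j)\}$, and let $G=P^{-1}\sum_pG_p$.

\begin{lemma}\label{lem:hash}
There is a choice of $(\omega_{pb},\beta_{pb})$ such that $G\succeq(1-13\epsilon)I$ and no $T(U_{ipb})$ lies in $(1/2,\,1/2+2^{-3\ell})$.
\end{lemma}
\begin{proof}
Given $\omega_{pb}$, the variable $U_{ipb}$ is uniform modulo $2$. Thus $T(U_{ipb})$ is uniform on $[0,1]$, and the second requirement fails with probability at most $nPB\,2^{-3\ell}\le B/n$.

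For $i\ne j$, the difference $U_{jpb}-U_{ipb}$ depends only on $\omega_{pb}$. It is uniform on an interval of length at least $2^{4\ell}\ge n^4$, so modulo $2$ it is within total variation distance $2n^{-4}$ of uniform. Consequently $(H_p(i),H_p(j))$ is within distance $2Bn^{-4}\le n^{-3}$ of a pair of independent uniform strings.

Choose an integer $B_2$ with $\epsilon/2<2^{-B_2}\le\epsilon$, and let $B_1=B-B_2$. Then $2^{B_1}\ge k\epsilon/8\ge1$. Fix $p$, and group the indices into \emph{buckets} according to the first $B_1$ bits of $H_p(i)$. Denote the other $B_2$ bits by $H'_p(i)$. They are independent of the buckets. The bucket of $i$ has expected size at most
\[
1+n\big(2^{-B_1}+n^{-3}\big)\le\frac{10n}{k\epsilon}.
\]
Call a bucket \emph{light} if its size is at most $Q=10n/(k\epsilon^2)$. By Markov's inequality, $i$ lies in a light bucket with probability at least $1-\epsilon$. Define
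\[
X_p(i,j)=\ind\{i,j\text{ lie in the same light bucket}\}\,\big(\ind\{H'_p(i)=H'_p(j)\}-2^{-B_2}\big).
\]
Both $X_p$ and $G_p$ are block diagonal with respect to the buckets. On a light bucket, $X_p$ is the Gram matrix of the centered indicator vectors of the strings $H'_p(i)$, and its entries lie in $[-1,1]$. On such a bucket $G_p-X_p$ is a positive multiple of the all-ones matrix. On the other buckets $X_p=0$ and $G_p\succeq0$. Hence
\[
0\preceq X_p\preceq QI,\qquad X_p\preceq G_p .
\]
The diagonal entries of $\EE X_p$ are at least $(1-\epsilon)^2$. By the independence noted above, its other entries are at most $n^{-3}$ in absolute value. Thus $\EE X_p\succeq(1-3\epsilon)I$.

The matrices $X_p$ are independent. Lemma~\ref{lem:chernoff}, with $s=10\epsilon$ and $\mu\ge(1-3\epsilon)P\ge P/2$, shows that $G\succeq(1-13\epsilon)I$ fails with probability at most
\[
n\exp\big(-25\epsilon^2P/Q\big)=n\exp\big(-2.5\,\epsilon^4Pk/n\big)=n^{-3/2}.
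\]
The two failure probabilities sum to less than one.
\end{proof}

\subsection{Computing the hash with convolutional layers}

Fix the choice from Lemma~\ref{lem:hash}, and let $\chi_p=\ind\{p=1\}$. A nonnegative channel can be copied or doubled by one layer. We use the following channels, and set all unspecified parameters to zero.
\begin{itemize}[leftmargin=*]
\item Layer 1 has a constant channel equal to $1$. It also has a channel whose filter, at offsets $0,\dots,P-1$, computes $t(x)$ at position $1$. At other positions this channel computes $t$ of a shifted, zero-padded input, which again lies in $[0,1]$.
\item Layer 2 subtracts from the constant channel its value at the previous position. Because of zero padding, the result is $\chi_p$. This channel is copied through all layers up to $L-1$. Layer 2 also copies the channel $t$.
\item Layer 3 computes $\sigma(t+\chi_p-1)$. This equals $t(x)$ at position $1$ and zero elsewhere.
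\item Layer 4 applies weights $\omega_{pb}/2$ and $\beta_{pb}/2$, at offset $1-p$, to the last channel and to $\chi$ respectively. Both are supported on position $1$, so position $p$ receives $u=(\omega_{pb}t(x)+\beta_{pb})/2\in[0,1]$. For each $b\le B$, the layer stores $\sigma(u)$ and $\sigma(u-1/2)$.
\item On $[0,1]$ we have $2\sigma(u)-4\sigma(u-1/2)=T(2u)$, and $T(2T(u))=T(2u)$ for all real $u$. So after $10\ell+1$ further layers, on input $x_i$, position $p$ stores $\sigma(T(U_{ipb})-1/2)$.
\item The next $3\ell$ layers double this value. By Lemma~\ref{lem:hash}, the result is either zero or at least one. Two more layers apply $u\mapsto\sigma(u)-\sigma(u-1)$ and produce exactly the bits of $H_p(i)$.
\end{itemize}
This takes $13\ell+7\le L-1$ layers and $2B+1\le m/2$ channels. We copy the bits up to layer $L-1$.

The other $m/2$ channels compute $g$. Its first layer is a filter at offsets $0,\dots,P-1$, and its later layers act on each position separately. Layer $L-1$ stores $\sigma(g)$ and $\sigma(-g)$. These are evaluated at $x$ in position $1$, and they lie in $[0,1]$ at every position.

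Layer $L$ has one channel for each string $s\in\{0,1\}^B$, which computes
\[
\sigma\Big(1-\sum_{b:s_b=0}H_p(i)_b-\sum_{b:s_b=1}\big(1-H_p(i)_b\big)\Big)=\ind\{H_p(i)=s\}.
\]
Two further channels compute $\sigma(\sigma(\pm g)+\chi_p-1)=\chi_p\,\sigma(\pm g(x_i))$.

All parameters lie in $[-4,4]$, except for the biases of layer $L$, which are at most $B$ in absolute value. As $kB\le km\le M$, we have $\|W\|^2\le16M+kB^2\le CM\log n$.

\subsection{The linear layer}

Let $z_i$ be the part of the last feature map of $x_i$ formed by the indicator channels. Then $\la z_i,z_j\ra=PG_{ij}$, and the normalizing factor is $\nu_i=\sqrt{1+P+g(x_i)^2}$. Put
\[
r_i=\frac{\nu_i}{\sqrt P}\,y_i-g(x_i),\qquad\text{so that}\qquad\big|r_i-(y_i-g(x_i))\big|\le\frac1P\le\epsilon .
\]
Give $a$ the weights $\pm\sqrt P$ on the two coordinates that hold $\sigma(\pm g(x))$. On the indicator coordinates, set it equal to $P^{-1/2}\sum_j(G^{-1}r)_jz_j$. Then
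\[
f_{W,a}(x_i)=\frac{\sqrt P\,g(x_i)+\sqrt P\,r_i}{\nu_i}=y_i,\qquad\|a\|^2=2P+r^\top G^{-1}r\le2P+\frac{\|r\|^2}{1-13\epsilon}.
\]
Since $P\le M$ and $|y_i-g(x_i)|\le2$, adding $\|W\|^2$ proves Lemma~\ref{lem:compare}.\qed

\medskip
Only layers 1 and 4 used long filters. All our results therefore remain true, with the correspondingly smaller $M$, if the other layers below $L$ have filters of length three.

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Take $\ell=\lceil\log^2n\rceil$. Then $\zeta=O(n^22^{-\alpha\ell})\to0$. Also $M$ is $n^{2/3}$ times a power of $\log n$, and $D\ge n^{4/3}$. So Condition~\ref{cond} holds for large $n$, and by Theorem~\ref{thm:benign} it remains to show that $\app\to0$.

Bounded continuous functions are dense in $L^2$ of the input law, and one-hidden-layer ReLU networks approximate them uniformly on compact sets \citep{leshno}. Hence for each $\eta>0$ there is such a network $g_0$ with $\cE(g_0)\le\eta$. For some fixed $j$, the function $2^{-j}g_0$ has a representation with parameters in $[-2,2]$. Take its positive and negative parts, double them $j$ times, and apply $[u]=\sigma(u+1)-\sigma(u-1)-1$. This computes $[g_0]$ with fixed width and depth and with parameters in $[-2,2]$. Thus $[g_0]\in\cG$ for all large $n$.
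\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ce}]
Let $(W^*,a^*)$ solve \eqref{eq:minnorm}, and recall that $N_S\le2n$. The objective at $(W^*,ra^*)$ is at most $e^{-r}(n+r^2N_S)\le3n^3e^{-r}$. A global minimizer $(W,a)$ therefore satisfies
\[
\|W\|^2\le3n^3\le n^4,\qquad\|a/r\|^2\le N_S+n/r^2\le N_S+\delta n .
\]
Each of its loss terms is at most $3n^3e^{-r}<\log2$, so all its margins are positive. Since $\log(1+e^{-u})\ge e^{-u}/2$ for $u\ge0$, every margin is at least $r-\log(6n^3)\ge(1-\delta)r$. Hence $(W,a/r)$ is $\delta$-optimal. It defines the same classifier as $(W,a)$, so Theorem~\ref{thm:benign} applies.
\end{proof}

\section{Harmful Overfitting}

\begin{proof}[Proof of Theorem~\ref{thm:harmful}]
We may assume $\zeta\le1$ and $v\le1$. Taking $c$ small forces $n$ to be large, because $\kappa\ge n^{-1/2}$. Draw $J=\lceil400\Lambda n/v\rceil$ additional inputs independently from the input law. The idea is that a benign interpolant would nearly vanish, after subtracting $f^*$, on most of these inputs while matching the noise on the sample. A space of dimension $O(n)$ contains no such function.

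\emph{Step 1: the noise is far from every feature space.}
Fix filters $W'$ and a set $O\subset\{1,\dots,J\}$ with $|O|\le n$. Keep the $n$ training inputs and the additional inputs with indices outside $O$. This gives $N\ge J$ i.i.d.\ points. Let $\Pi$ be the orthogonal projection in $\RR^N$ onto the span of the evaluation vectors of $f^*$ and of the coordinates of $\phi_{W'}$. Its trace is at most $D+1\le2\Lambda n$, so its diagonal entries lie in $[0,1]$ and have average at most $v/200$.

The $N$ inputs are exchangeable. By Hoeffding's inequality for sampling without replacement \citep{hoeffding}, $\sum_{i\le n}\Pi_{ii}\le vn/100$ except with probability $\exp(-2n(v/200)^2)$. Let $\tilde\xi=(\xi_1,\dots,\xi_n,0,\dots,0)\in\RR^N$. Given the inputs, the $\xi_i$ are independent and centered, and each lies in an interval of length one. So the conditional mean of $\|\Pi\tilde\xi\|^2$ is at most $\sum_{i\le n}\Pi_{ii}$. Lemma~\ref{lem:convex} then shows that
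\begin{equation}\label{eq:far}
\|\Pi\tilde\xi\|\le\sqrt{vn}/5
\end{equation}
except with probability $2e^{-c_1v^2n}$, for an absolute constant $c_1$.

Choose $\theta=\theta(v,\Lambda)\in(0,1)$ so small that the number of sets $O$ with $|O|\le\theta n$, which is at most $(eJ/(\theta n))^{\theta n}$, does not exceed $e^{c_1v^2n/4}$. For small $c$, the net of Lemma~\ref{lem:net} satisfies $|\cN|\le e^{c_1v^2n/4}$. Let $\mathcal A$ be the event that \eqref{eq:far} holds for all $W'\in\cN$ and all these sets $O$. Then $\PP(\mathcal A^c)\le2e^{-c_1v^2n/2}$.

\emph{Step 2: a benign interpolant violates $\mathcal A$.}
Except with probability $\zeta+e^{-v^2n/2}$, the sample satisfies $\max_i\|x_i\|_\infty\le2^\ell$ and $\sum_i\xi_i^2\ge vn/2$. Call $S$ \emph{exceptional} if it has these two properties and admits an interpolant with $\|W\|,\|a\|\le n^A$ and $\cE(f_{W,a})<c$.

Fix an exceptional $S$ and such an interpolant. Let $W'$ be the net point of $W$, and put $F=f_{W',a}-f^*$. Since $|y_i|<1$, we have $f_{W,a}(x_i)=y_i$, and so $|F(x_i)-\xi_i|\le1/n$. Let $\eta=\sqrt{vn/(100J)}$. This is at most $1$ and is bounded below in terms of $v$ and $\Lambda$. Since $|f^*|\le1/2$, the inequality $|f_{W,a}-f^*|>\eta/2$ implies $|[f_{W,a}]-f^*|\ge\eta/2$. By Markov's inequality,
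\[
\PP_x\big(|F(x)|>\eta\big)\le\frac1n+\frac{4c}{\eta^2}\le\frac{\theta n}{2J}
\]
when $c$ is small.

Let $O$ index the additional inputs at which $|F|>\eta$. With conditional probability at least $1/2$ we have $|O|\le\theta n$. The evaluation vector of $F$ on the retained points lies in the range of the projection $\Pi$ associated with $(W',O)$. Its distance from $\tilde\xi$ is at most $\eta\sqrt J+n^{-1/2}\le\sqrt{vn}/5$. Therefore
\[
\|\Pi\tilde\xi\|\ge\|\tilde\xi\|-\|\tilde\xi-\Pi\tilde\xi\|\ge\sqrt{vn/2}-\sqrt{vn}/5>\sqrt{vn}/5 ,
\]
and $\mathcal A$ fails. It follows that $\PP(S\text{ is exceptional})\le2\,\PP(\mathcal A^c)\le4e^{-c_1v^2n/2}$. Decreasing $c$ if necessary completes the proof.
\end{proof}

\end{document}
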